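# A sharp SGL sampling theorem for scattered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical Gauss-Laguerre (SGL) expansions can be evaluated quickly at scattered points in $\mathbb{R}^3$, but the inverse transform has been observed to converge slowly or to fail. We give a sharp covering condition under which it is stable. The basis is a Bernstein-Szegő inequality, valid for every bandwidth $B$, which confines position and local frequency of a Gaussian-weighted bandlimited function to a Lie ball. This yields an explicit anisotropic metric on the ball of radius $2\sqrt{B}$. Every node set with covering radius $\delta<\pi/2$ in this metric controls the weighted maximum norm on $\mathbb{R}^3$ with constant $1/\cos\delta$. With suitable weights, it satisfies Marcinkiewicz-Zygmund inequalities for all $0<p<\infty$, uniformly in $B$. The constant $\pi/2$ is optimal up to $\mathcal{O}(B^{-2/3})$, the radius is optimal up to $\mathcal{O}(B^{-1/6})$, and the metric is asymptotically optimal at every interior point and in every direction. For $M$ such nodes and accuracy $\varepsilon\ge \mathrm{e}^{-B}$, we obtain an inverse transform with $\mathcal{O}((B^3\log^2B+M\log^3(B/\varepsilon))\log(1/\varepsilon))$ steps, in exact arithmetic and after precomputation.

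## 1. Introduction

Let $|\cdot|$ be the Euclidean norm on $\mathbb{R}^3$ and $\mathbb{B}_\rho$ the closed ball of radius $\rho$ about the origin. We denote by $H$ the space $L^2(\mathbb{R}^3,\mathrm{e}^{-|x|^2}\mathrm{d}x)$.

**Definition 1.1.** For $|m|\le l<n$, the *SGL basis function* $H_{nlm}$ is given in spherical coordinates by
$$H_{nlm}(r,\vartheta,\varphi):=\sqrt{\frac{2(n-l-1)!}{\Gamma(n+1/2)}}\;L^{(l+1/2)}_{n-l-1}(r^2)\,r^l\,Y_{lm}(\vartheta,\varphi).$$
The functions of *bandwidth* $B\in\mathbb{N}$ and their weighted versions form the spaces
$$V_B:=\operatorname{span}\{H_{nlm}:n\le B\},\qquad W_B:=\{F=f\,\mathrm{e}^{-|x|^2/2}:f\in V_B\}.$$

The $H_{nlm}$ are an orthonormal basis of $H$ [Prestin and Wülker, 2016, Cor. 1.3]. With $\|\cdot\|_p$ the unweighted $L^p$ (quasi-)norm on $\mathbb{R}^3$, the Euclidean norm of the SGL Fourier vector $\hat f$ thus equals $\|F\|_2$.

Wülker [2018] gave a fast algorithm (NFSGLFT) for multiplication by the matrix $\Lambda=[H_{nlm}(x_i)]$, $n\le B$, with scattered nodes $x_1,\dots,x_M$. He inverted it by conjugate gradients. In most of his tests the iteration had not converged after ten thousand steps, and the outcome depended much more on the spread of the nodes than on their number. He left open how to obtain good convergence and how the radius of the node set should relate to $B$. Behind both problems is the question of which scattered samples determine a bandlimited function stably.

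For functions with spectrum in a fixed symmetric convex body, the model answer is due to Beurling [1966]: a covering radius below $\pi/2$ in the polar norm suffices, and $\pi/2$ is sharp. In this paper, we prove the corresponding theorem for $V_B$. The convex body now depends on the position and degenerates near the sphere of radius $2\sqrt B$.

**Definition 1.2.** We set
$$R:=2\sqrt B,\qquad S:=R+2R^{-1/3},\qquad \|(x,\xi)\|_{\mathrm L}:=\big(|x|^2+|\xi|^2+2|x\times\xi|\big)^{1/2}.$$
The last expression is the *Lie norm* of $x+\mathrm{i}\xi$. For $|x|<S$, the *local spectrum* and its support function are
$$K_x:=\{\xi\in\mathbb{R}^3:\|(x,\xi)\|_{\mathrm L}\le S\},\qquad \Phi(x,v):=\max_{\xi\in K_x}\xi\cdot v.$$
The *sampling metric* $d(x,y)$ is the infimum of $\int\Phi(\gamma,\gamma')$ over Lipschitz paths $\gamma$ from $x$ to $y$ in $\mathbb{B}_R$. A finite set $X\subset\mathbb{B}_R$ is a *$\delta$-net* if $d(x,X)\le\delta$ for all $x\in\mathbb{B}_R$.

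The set $K_x$ is a ball for $x=0$ and a spindle with axis $x$ otherwise. We will see that
$$d(x,y)\le S|x-y|-|x\times y|.\tag{1.1}$$
A unit ball of $d$ has size of order $B^{-1/2}$ near the origin. At the boundary of $\mathbb{B}_R$, it has radial thickness of order $B^{-1/6}$ and tangential width of order $B^{1/6}$. For $\delta<\pi/2$, there are $\delta$-nets with $\mathcal{O}(\delta^{-3}B^3)$ nodes, while $\dim V_B\sim B^3/3$.

**Theorem 1.3 (Bernstein-Szegő inequality).** *Let $B\in\mathbb{N}$, and let $F\in W_B$ be real with $\|F\|_\infty\le1$. Then*
$$\nabla F(x)\in\sqrt{1-F(x)^2}\;K_x,\qquad |x|\le R+R^{-1/3}.$$

**Theorem 1.4 (Sampling theorem).** *Let $B\in\mathbb{N}$, $0<\delta<\pi/2$, and let $X=\{x_1,\dots,x_M\}$ be a $\delta$-net.*

(a) *Every $F\in W_B$ satisfies*
$$\|F\|_\infty\le\frac{1}{\cos\delta}\,\max_i|F(x_i)|.$$

(b) *There are weights $w_i>0$, given by (5.4), such that for every $0<p<\infty$,*
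$$\kappa^{-1}\|F\|_p^p\le\sum_{i=1}^M w_i|F(x_i)|^p\le\kappa\,\|F\|_p^p,\qquad F\in W_B,\tag{1.2}$$
*where $\kappa$ depends only on $\delta$ and $p$.*

No separation of the nodes is assumed. The next result shows that the constant, the metric, and the radius are the right ones.

**Theorem 1.5 (Sharpness).**

(a) *Let $B\ge2$ and $\delta>\pi S^2/(8(B-1))=\pi/2+\mathcal{O}(B^{-2/3})$. Then some non-zero $F\in W_B$ vanishes on a $\delta$-net.*

(b) *Fix $y\in\mathbb{R}^3$ with $|y|<1$ and a unit vector $e$. As $B\to\infty$,*
$$\sup\{|\partial_eF(Ry)|:F\in W_B,\ \|F\|_\infty\le1\}=(1+o(1))\,\Phi(Ry,e).$$
*Fix also $\delta>\pi/2$ and $\eta>0$, and let $v$ be the positive multiple of $e$ with $\Phi(Ry,v)=\delta$. There is $c>0$ such that, for large $B$, some $F\in W_B$ with $\|F\|_\infty\ge1/2$ has the following property. The set $\{|F|\le\mathrm{e}^{-cB}\}$ meets every segment $[x-v,x+v]$ and contains all $x$ with $|x-Ry|\ge\eta R$.*

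(c) *If a finite set $X\subset\mathbb{B}_R$ satisfies (1.2) for some $p$, $\kappa$, and non-negative weights, then $X$ is a $\delta$-net with $\delta=C_p\kappa^2$. Moreover, $\max_i|x_i|\ge R-C_p\kappa^2R^{-1/3}$.*

(d) *For $0<t<1$ there is $c>0$ such that, for large $B$, some non-zero $F\in W_B$ satisfies $|F|\le\mathrm{e}^{-cB}\|F\|_\infty$ on $\mathbb{B}_{tR}$.*

For the inverse transform, we obtain an iteration count independent of $B$ and $M$.

**Theorem 1.6 (Inverse transform).** *In the situation of Theorem 1.4, all singular values of*
$$A:=\operatorname{diag}\big[\sqrt{w_i}\,\mathrm{e}^{-|x_i|^2/2}\big]\,\Lambda$$
*lie between two positive constants depending only on $\delta$. Let $B\ge2$, $\mathrm{e}^{-B}\le\varepsilon\le1/2$, and $g\in\mathbb{C}^M$. The least-squares solution $A^+g$ can be computed up to an error $\varepsilon\|g\|_2$ in*
$$\mathcal{O}\big((B^3\log^2B+M\log^3(B/\varepsilon))\log(1/\varepsilon)\big)$$
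*steps, with a constant depending only on $\delta$. Arithmetic is assumed exact, and the weights and the tables of the underlying fast transforms are precomputed.*

We now relate these results to earlier work. Olevskii and Ulanovskii [2011] proved Beurling's theorem with the constant $1/\cos\delta$, using a zero-counting argument of Duffin and Schaeffer [1938]. We follow this route in Section 3, and Theorem 1.5(b) is modeled on their sharpness example. Marzo and Pridhnani [2014] obtained a covering condition with constant $\pi/2$ on the sphere. For converse estimates there, see [Ehler and Gröchenig, 2026]. In these settings, the local spectrum is the same at every point.

For polynomials with Gaussian weight, sampling inequalities are known for sufficiently fine Euclidean meshes on a sufficiently large cube, with unspecified constants; see, e.g., [Chui and Mhaskar, 2018]. Berman and Ortega-Cerdà [2018] proved necessary density conditions for weighted polynomials on real algebraic varieties. Huang [2026] studies local Paley-Wiener models of polynomial spaces and the redundancy that stable sampling requires. Xu [2021, 2026] treats orthogonal series and $L^2$ Bernstein inequalities on paraboloids, to which $V_B$ is related by Lemma 2.1. To our knowledge, neither the role of the Lie ball nor a sharp covering condition for $V_B$ has been established before. The use of density weights to accelerate conjugate gradients goes back to Feichtinger, Gröchenig, and Strohmer [1995].

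Our starting point is that a function in $V_B$ restricts to a trigonometric polynomial of degree less than $B$ on *every circle*, although its algebraic degree can be $2B-2$. In Section 2, circles of radius $\sqrt B$ give a growth estimate in $\mathbb{C}^3$. Section 3 deduces Theorems 1.3 and 1.4(a). Section 4 describes the metric, and Section 5 proves Theorem 1.4(b). Sections 6 and 7 contain the proofs of Theorems 1.5 and 1.6.

**Notation.** The constants $c,C>0$ and those implied by $\lesssim$, $\gtrsim$, and $\asymp$ never depend on $B$, $F$, or the nodes. They may depend on fixed parameters such as $\delta$ and $p$. At a point $x\ne0$, we write $v_r=v\cdot x/|x|$ for the radial component of a vector $v$, and $v_\perp$ for its part orthogonal to $x$. At $x=0$, any axis may be used.

## 2. Growth estimate along circles

**Lemma 2.1.** *The space $V_B$ consists of the functions $P(x,|x|^2)$, where $P$ is a polynomial in four variables of degree less than $B$.*

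*Proof.* By definition, $V_B$ is spanned by the products $|x|^{2j}h_l(x)$ with $h_l$ harmonic and homogeneous of degree $l$, and $j+l<B$. These have the stated form. Conversely, a monomial $x^\alpha$ is a sum of terms $|x|^{2i}h_{|\alpha|-2i}$. Hence $|x|^{2j}x^\alpha\in V_B$ whenever $j+|\alpha|<B$. ∎

We call the least possible degree of $P$ the *paraboloid degree* of $f$, and also of $F$. It is subadditive under products of polynomials. The space $W_B$ is closed under taking real parts on $\mathbb{R}^3$. Its elements extend to entire functions $F(z)=f(z)\mathrm{e}^{-z\cdot z/2}$ on $\mathbb{C}^3$, where the dot product is bilinear. We set
$$\Psi(x,v):=R|v|-|x\times v|+\frac{2|v|^3}{3R}.$$

**Lemma 2.2.** *Let $x,v\in\mathbb{R}^3$. There is a curve $w(u)=\alpha(u)v+\tilde w(u)$ in $\mathbb{R}^3$, $u\in\mathbb{R}$, with*
$$|\alpha(u)|\le|u|,\qquad|\tilde w(u)|\le\frac{|v|^2(1+u^2)}{R},$$
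*such that all $F\in W_B$ satisfy*
$$\log|F(x+\mathrm{i}v)|\le\Psi(x,v)+\int_{\mathbb{R}}\log|F(x+w(u))|\,\frac{\mathrm{d}u}{\pi(1+u^2)}.$$
*In particular,*
$$|F(x+\mathrm{i}v)|\le\mathrm{e}^{\Psi(x,v)}\|F\|_\infty.\tag{2.1}$$

*Proof.* We may assume that $t:=|v|>0$. Let $e:=v/t$, and choose a unit vector $e'\perp e$ with $x\cdot e'=-|x\times e|$. Put $s:=\sqrt B$, and define $\tau>0$ by $s\sinh\tau=t$. Consider the circle
$$\gamma(\theta):=x^\circ-s\cos\theta\;e'+s\sin\theta\;e,\qquad x^\circ:=x+s\cosh\tau\;e'.$$
Then $\gamma(\mathrm{i}\tau)=x+\mathrm{i}v$. Moreover,
$$-\tfrac12\,\gamma\cdot\gamma=\text{const}+\chi\mathrm{e}^{\mathrm{i}\theta}+\bar\chi\mathrm{e}^{-\mathrm{i}\theta},\qquad 2\chi:=s\,(x^\circ\cdot e'+\mathrm{i}\,x^\circ\cdot e).$$
By Lemma 2.1, $f\circ\gamma$ is a trigonometric polynomial of degree less than $B$. Therefore
$$G:=F(\gamma(\theta))\exp\big(\mathrm{i}B\theta+\chi\mathrm{e}^{\mathrm{i}\theta}-\bar\chi\mathrm{e}^{-\mathrm{i}\theta}\big)=\text{const}\cdot f(\gamma(\theta))\,\mathrm{e}^{\mathrm{i}B\theta}\exp(2\chi\mathrm{e}^{\mathrm{i}\theta})$$
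is an entire function of $\mathrm{e}^{\mathrm{i}\theta}$. For real $\theta$, we have $|G|=|F\circ\gamma|$. At $\theta=\mathrm{i}\tau$,
$$\log|G|=\log|F(x+\mathrm{i}v)|-B\tau-t\sqrt{B+t^2}+|x\times v|.$$
Differentiation with respect to $t$ shows that
$$B\tau+t\sqrt{B+t^2}=\int_0^t2\sqrt{B+y^2}\,\mathrm{d}y\le Rt+\frac{2t^3}{3R}.$$

We now apply the sub-mean inequality to $\log|G|$ in the unit disk, at the point $\mathrm{e}^{-\tau}$. The harmonic measure of this point is the image of $\mathrm{d}u/(\pi(1+u^2))$ under $\tan(\theta/2)=u\tanh(\tau/2)$. This gives the asserted inequality with
$$w(u)=s\sin\theta\;e+s(\cosh\tau-\cos\theta)\,e'.$$
Finally, $s|\theta|\le s\tau|u|\le t|u|$. Together with $\cosh\tau-1\le t^2/(2s^2)$ and $1-\cos\theta\le\theta^2/2$, this yields the bounds for $\alpha$ and $\tilde w$. ∎

**Lemma 2.3.** *Let $F\in W_B$, $x\neq0$, and $t>0$. There are vectors $h,v$ of length $t$, orthogonal to $x$, with*
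$$|F(x)|\le|F(x+h+\mathrm{i}v)|,\qquad\Psi(x+h,v)\le-(|x|-R)\,t+\frac{2t^3}{3R}.$$
*Consequently, $|F|$ attains its maximum over $\mathbb{R}^3$ in $\mathbb{B}_R$.*

*Proof.* Take orthonormal $e_1,e_2\perp x$, and apply the maximum principle to $\zeta\mapsto F(x+\zeta(e_1+\mathrm{i}e_2))$ on $|\zeta|\le t$. For $|\zeta|=t$, the real part $h$ and the imaginary part $v$ of $\zeta(e_1+\mathrm{i}e_2)$ are orthogonal and of length $t$. Hence $|(x+h)\times v|\ge|x|t$, which proves the first claim. If $|x|>R$ and $F\ne0$, then (2.1) with small $t$ gives $|F(x)|<\|F\|_\infty$. ∎

The last assertion also follows from the univariate theory of Mhaskar and Saff [1984]. We will need the first one in Section 5.

## 3. Bernstein-Szegő inequality

Along a line with direction $e$, the quantity $|x\times e|$ is constant. By (2.1), $F$ therefore behaves on this line like a function of exponential type $R-|x\times e|$, up to a cubic term. The following variant of the Duffin-Schaeffer argument absorbs that term.

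**Lemma 3.1.** *Let $\Omega>0$ and $0\le\beta\le\Omega$. Let $g$ be entire and real on $\mathbb{R}$, with*
$$|g(z)|\le\exp\Big((\Omega-2\beta)|\operatorname{Im}z|+\tfrac23\beta^3|\operatorname{Im}z|^3\Big),\qquad z\in\mathbb{C}.$$
*Then $g'(0)^2+\Omega^2g(0)^2\le\Omega^2$.*

*Proof.* If $\beta=0$, we may replace $(\Omega,0)$ by $(\Omega+2\beta',\beta')$ and let $\beta'\downarrow0$. So assume that $\beta>0$. On the lines $|\operatorname{Im}z|=1/\beta$, we have for all real $\phi$ that
$$|g(z)|\le\mathrm{e}^{-4/3}\mathrm{e}^{\Omega/\beta},\qquad|\cos(\Omega z+\phi)|\ge\sinh(\Omega/\beta)\ge\tfrac12(1-\mathrm{e}^{-2})\,\mathrm{e}^{\Omega/\beta}.$$
Note that $\mathrm{e}^{-4/3}<\frac12(1-\mathrm{e}^{-2})$. For small $\epsilon>0$, the function $g_\epsilon(z):=(1-\epsilon)\mathrm{e}^{-\epsilon z^2}g(z)$ is thus smaller in modulus than $\cos(\Omega z+\phi)$ on both lines. It tends to zero uniformly in the strip as $|\operatorname{Re}z|\to\infty$, and $|g_\epsilon|<1$ on $\mathbb{R}$.

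Choose $\phi\in(0,\pi)$ with $\cos\phi=g_\epsilon(0)$, and put $t_j:=(j\pi-\phi)/\Omega$. On $\operatorname{Re}z=t_j$, the cosine has modulus at least one. For large $J$, Rouché's theorem shows that $\cos(\Omega z+\phi)-g_\epsilon(z)$ has exactly $2J$ zeros in the part $t_{-J}<\operatorname{Re}z<t_J$ of the strip. Its sign at $t_j$ is $(-1)^j$, so each interval $(t_j,t_{j+1})$ contains exactly one zero.

In $(t_0,t_1)$ this zero is $0$, and the function passes from positive to negative there. Hence $-g_\epsilon'(0)\le\Omega\sin\phi$. Applying the same argument to $-g$ and letting $\epsilon\to0$ completes the proof. ∎

For $r=|x|$, the Cauchy-Schwarz inequality gives
$$\max_{|e|=1}\big(\xi\cdot e+|x\times e|\big)=\big(\xi_r^2+(|\xi_\perp|+r)^2\big)^{1/2}=\|(x,\xi)\|_{\mathrm L}.$$
It follows that
$$K_x=\{\xi:\ \xi\cdot e\le S-|x\times e|\ \text{ for all unit vectors }e\}.\tag{3.1}$$
Thus $K_x$ is a symmetric convex body and $\Phi(x,v)\le S|v|-|x\times v|$. Integration along a segment gives (1.1). Explicitly,
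$$\Phi(x,v)=\begin{cases}S|v|-|x\times v|&\text{if }S|v_\perp|\ge r|v|,\\[2pt] \sqrt{S^2-r^2}\;|v_r|&\text{otherwise.}\end{cases}\tag{3.2}$$

*Proof of Theorem 1.3.* Let $e$ be a unit vector, $\beta:=R^{-1/3}$, and $\Omega:=S-|x\times e|\ge\beta$. By (2.1), the function $g(z):=F(x+ze)$ satisfies the hypothesis of Lemma 3.1. Hence
$$|\partial_eF(x)|\le(S-|x\times e|)\sqrt{1-F(x)^2}.$$
By (3.1), this is the assertion. ∎

*Proof of Theorem 1.4(a).* Let $F\ne0$, and let $x_0\in\mathbb{B}_R$ be a maximum point of $|F|$. The function $G:=\operatorname{Re}(F/F(x_0))$ satisfies $\|G\|_\infty=G(x_0)=1$. By Theorem 1.3, $\arccos(\theta G)$ is $1$-Lipschitz with respect to $d$ for $0<\theta<1$, and hence also for $\theta=1$. Consequently,
$$|F(x)|\ge\|F\|_\infty\cos d(x,x_0)\qquad\text{if }d(x,x_0)\le\pi/2.\tag{3.3}$$
It remains to take for $x$ a node nearest to $x_0$. ∎

Since $d(x,x_0)\le S|x-x_0|$, integrating (3.3) over $\{x\in\mathbb{B}_R:|x-x_0|\le1/S\}$ also gives
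$$\|F\|_\infty\lesssim B^{3/4}\|F\|_2,\qquad F\in W_B.\tag{3.4}$$

**Remark 3.2.** Theorems 1.3 and 1.4(a) hold with the same proofs and constants for the functions $P(x,|x|^2)\mathrm{e}^{-|x|^2/2}$, $\deg P<B$, in any dimension greater than three. One reads $|x\times v|$ as the area of the parallelogram spanned by $x$ and $v$.

## 4. Geometry of the sampling metric

For the $L^p$ estimates, we use a comparable metric that is defined on all of $\mathbb{R}^3$. Let
$$b(x):=\max\{S-|x|,R^{-1/3}\},\qquad a(x):=\sqrt{S\,b(x)},\qquad\lambda(x):=\frac1{a(x)b(x)^2}.$$
Up to constants, $a$ and $b$ are the radial and tangential bandwidths at $x$, and $\lambda$ is the volume per sample. Since $R\le S\le2R$, we have
$$b\le a\le S,\qquad a\ge R^{1/3},\qquad ab\ge1,\qquad a=\frac{Sb^2}{ab}\le2Rb^2.\tag{4.1}$$
Let $D$ be the path metric on $\mathbb{R}^3$ defined by the norms
$$|v|_x:=\max\{a(x)|v_r|,\ b(x)|v|\}.$$

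For $|x|\le R+R^{-1/3}$, the body $K_x$ contains $\mathbb{B}_b$ and the two radial vectors of length $a$. It is contained in $\{|\xi_r|\le\sqrt2\,a,\ |\xi_\perp|\le b\}$. Hence
$$|v|_x\le\Phi(x,v)\le3|v|_x,\qquad|x|\le R+R^{-1/3}.\tag{4.2}$$
The nearest-point projection onto $\mathbb{B}_R$ at most doubles the $D$-length of a path. Therefore $D\le d\le6D$ on $\mathbb{B}_R$. We write
$$U(y,t):=\{x\in\mathbb{B}_R:d(x,y)\le t\},\qquad\mu_y(x):=b(y)|x-y|+a(y)\big||x|-|y|\big|.$$

**Lemma 4.1.** *Let $x,y,w\in\mathbb{R}^3$, and abbreviate $D=D(x,y)$ and $\mu=\mu_y(x)$. The following estimates hold with absolute constants.*

(i) *$a(x)/a(y)\le1+2D$ and $b(x)/b(y)\le1+2D$.*

(ii) *$\mu\le2D(1+2D)$ and $D\le\pi\mu(1+\mu)$.*

(iii) *$D(y+w,y)\lesssim(1+|w|_y)^4$.*

(iv) *For $L\ge1$, we have $\operatorname{vol}\{D(\cdot,y)\le L\}\lesssim L^6\lambda(y)$. For $L\ge0$,*
$$\int_{D(x,y)\ge L}(1+D(x,y))^{-7}\,\mathrm{d}x\lesssim\frac{\lambda(y)}{1+L}.$$

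(v) *For $y\in\mathbb{B}_R$ and $0<t\le2$, we have $\operatorname{vol}U(y,t)\gtrsim t^3\lambda(y)$.*

*Proof.* (i) The function $ab=\sqrt S\,b^{3/2}$ has radial derivative at most $\frac32a$ in modulus. It is thus $\frac32$-Lipschitz with respect to $D$. As $ab\ge1$, the ratio of its values at $x$ and $y$ is at most $1+2D$. Both $a$ and $b$ are constant multiples of powers of $ab$ with exponent in $(0,1)$.

(ii) By (i), along a path of length $L$ from $y$, the functions $a$ and $b$ decrease at most by the factor $1+2L$. This gives the first bound. For the second, move from $y$ along a great circle to the ray through $x$, and then radially to $x$. The arc has length at most $\pi b(y)|x-y|$. On the radial segment, $b\le b(y)+\mu/a(y)\le(1+\mu)b(y)$, so its length is at most $(1+\mu)a(y)\,||x|-|y||$.

(iii) If $|y|\le R/2$, then $a(y)\le2b(y)$ and $\mu_y(y+w)\le3|w|_y$. Otherwise, $||y+w|-|y||\le|w_r|+|w|^2/R$, and (4.1) gives $\mu_y(y+w)\le2|w|_y+2|w|_y^2$. Now use (ii).

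(iv) The part of a sphere inside a ball of radius $\varrho$ has area at most $4\pi\varrho^2$. Integration in spherical coordinates gives $\operatorname{vol}\{\mu_y\le s\}\le8\pi s^3\lambda(y)$. The first claim follows from (ii), and the second by dyadic summation.

(v) If $|y|\le R/2$, then $\lambda(y)\asymp S^{-3}$, and $U(y,t)$ contains the Euclidean ball of radius $t/S$ about $y$. Otherwise, let $s$ be a small absolute multiple of $t$. Consider the points $x$ with $|y|-s/a(y)\le|x|\le|y|$ whose angle with $y$ is at most $s/(b(y)|y|)$. They fill a volume $\gtrsim s^3\lambda(y)$ and satisfy $\mu_y(x)\le3s$. By (ii), they lie in $U(y,t)$. ∎

By (i), the values of $\lambda$ at points a bounded distance apart are comparable. We use this without further mention. A maximal $\delta$-separated subset of $\mathbb{B}_R$ is a $\delta$-net. By (v), for $\delta\le2$ it has at most $C\delta^{-3}\int_{\mathbb{B}_R}\lambda^{-1}\,\mathrm{d}x\lesssim\delta^{-3}B^3$ elements.

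## 5. Derivation of the sampling inequalities

We localize Theorem 1.3 with an arbitrarily small loss. For this, we use a maximal function of the type introduced by Peetre [1975]. For $N\in\mathbb{N}$ and $0<\epsilon\le1$, let
$$F^*(x):=\sup_{y\in\mathbb{R}^3}\frac{|F(y)|}{(1+\epsilon D(x,y))^N}.$$
The triangle inequality gives
$$|F(x)|\le F^*(x)\le(1+\epsilon D(x,y))^NF^*(y).\tag{5.1}$$

**Lemma 5.1.** *Let $0<\eta<1$. If $\epsilon$ is sufficiently small in terms of $\eta$ and $N$, then the following holds for all $B$ and all real non-zero $F\in W_B$.*

(a) *If $|x|\le R+R^{-1/3}$ and $T\ge(1+\eta)F^*(x)$, then $\nabla F(x)\in\sqrt{T^2-F(x)^2}\,K_x$.*

(b) *If $|F(x)|=F^*(x)$, then $|x|\le R+\eta R^{-1/3}$.*

*Proof.* Let $x\in\mathbb{R}^3$ and $|h|_x,|v|_x\le L$. We apply Lemma 2.2 at $x+h+\mathrm{i}v$. By (4.1), the curve in that lemma satisfies
$$|h+w(u)|_x\le L+L|u|+\frac{a(x)|v|^2}{R}(1+u^2)\le L+L|u|+2L^2(1+u^2).$$
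With Lemma 4.1(iii) and (5.1), we obtain
$$|F(x+h+\mathrm{i}v)|\le F^*(x)\exp\big(\Psi(x+h,v)+E(L,\epsilon)\big),\tag{5.2}$$
wherein
$$E(L,\epsilon):=N\int_{\mathbb{R}}\log\big(1+C\epsilon(1+L)^8(1+u^2)^4\big)\frac{\mathrm{d}u}{\pi(1+u^2)}.$$
This quantity is finite, increases with $L$, and tends to zero as $\epsilon\to0$. It depends on neither $B$ nor $x$.

(a) For a unit vector $e$, put $\Omega:=S-|x\times e|$ and
$$g(z):=\frac{F(x+ze/\Omega)}{F^*(x)},\qquad\beta:=\frac{R^{-1/3}}{\Omega}\in(0,1].$$
By (3.1), it suffices to show that $g'(0)^2+g(0)^2\le(1+\eta)^2$. From (4.2), we have $|e/\Omega|_x\le1$. Hence (5.2) gives
$$|g(z)|\le\exp\Big((1-2\beta)|\operatorname{Im}z|+\tfrac23\beta^3|\operatorname{Im}z|^3+E(|z|,\epsilon)\Big).$$
Suppose that the claim fails along a sequence $\epsilon\to0$, with varying $B$, $F$, $x$, and $e$. By Montel's theorem, we may assume that the numbers $\beta$ converge and that the functions $g$ converge locally uniformly. The limit satisfies the hypothesis of Lemma 3.1 with $\Omega=1$, but violates its conclusion. This is a contradiction.

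(b) Let $|x|>R$, so that $b(x)\le2R^{-1/3}$. Take $h,v$ from Lemma 2.3 with $t=\sqrt\eta\,R^{1/3}$. Then $|h|_x,|v|_x\le2$, and (5.2) yields
$$0\le-\sqrt\eta\,(|x|-R)R^{1/3}+\tfrac23\eta^{3/2}+E(2,\epsilon).$$
The claim follows as soon as $E(2,\epsilon)\le\eta^{3/2}/3$. ∎

We prove the sampling inequality for general measures, so that it also applies to data on curves or surfaces.

**Theorem 5.2.** *Let $0<\delta<\pi/2$, $0<p<\infty$, and $\kappa_0\ge1$. Let $\nu$ be a Borel measure on $\mathbb{B}_R$ with*
$$\kappa_0^{-1}\lambda(x)\le\nu(U(x,\delta))\le\kappa_0\lambda(x),\qquad x\in\mathbb{B}_R.$$
*Then $\int|F|^p\,\mathrm{d}\nu\asymp\|F\|_p^p$ for $F\in W_B$, with constants depending only on $\delta$, $p$, and $\kappa_0$.*

*Proof.* Choose $N\ge7/p$. Choose $\eta\in(0,1)$ so small that, with $T:=(1+\eta)^2$,
$$\delta_1:=\delta+4\eta+\arccos(1/T)<\pi/2.$$
Fix $\epsilon$ as in Lemma 5.1 such that also $(1+2\epsilon)^N\le1+\eta$.

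Let $F\ne0$ and $y\in\mathbb{R}^3$. The supremum defining $F^*(y)$ is attained at some point $x_0$, and (5.1) shows that $F^*(x_0)=|F(x_0)|$. Thus $G:=\operatorname{Re}(F/F(x_0))$ satisfies $G(x_0)=G^*(x_0)=1$. By Lemma 5.1(b), $|x_0|\le R+\eta R^{-1/3}$. Let $x_0'$ be the point of $\mathbb{B}_R$ nearest to $x_0$. By (3.2), the segment between these points has $\Phi$-length at most $\sqrt{S^2-R^2}\,\eta R^{-1/3}\le3\eta$.

Every $x\in U(x_0',\delta)$ is therefore joined to $x_0$ by a path in $\mathbb{B}_{R+R^{-1/3}}$ of $\Phi$-length at most $\delta+4\eta<2$. On this path, $G^*\le1+\eta$ by (4.2) and (5.1). By Lemma 5.1(a), the variation of $\arccos(G/T)$ along the path is at most its length. Hence $G(x)\ge\cos\delta_1$, and so
$$|F(x)|\ge|F(x_0)|\cos\delta_1,\qquad x\in U(x_0',\delta).$$
We average the $p$th power of this inequality with respect to $\nu$. Since $D(x,x_0)\le2$ on $U(x_0',\delta)$, the lower bound on $\nu$ gives
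$$F^*(y)^p=\frac{|F(x_0)|^p}{(1+\epsilon D(x_0,y))^{Np}}\lesssim\int\frac{|F(x)|^p}{(1+D(x,y))^{7}}\,\frac{\mathrm{d}\nu(x)}{\lambda(x)}.$$
Integrating over $y$ and using Lemma 4.1(iv), we arrive at
$$\|F\|_p^p\le\|F^*\|_p^p\lesssim\int|F|^p\,\mathrm{d}\nu.\tag{5.3}$$

Only the lower bound on $\nu$ has been used so far. By Lemma 4.1(v), (5.3) thus applies to Lebesgue measure on $\mathbb{B}_R$, which shows that $\|F^*\|_p\lesssim\|F\|_p$. Further, (5.1) and Lemma 4.1(v) imply
$$|F(x)|^p\lesssim\int_{U(x,\delta)}F^*(y)^p\,\frac{\mathrm{d}y}{\lambda(y)},\qquad x\in\mathbb{B}_R.$$
By Fubini's theorem and the upper bound on $\nu$, we get $\int|F|^p\,\mathrm{d}\nu\lesssim\|F^*\|_p^p\lesssim\|F\|_p^p$. ∎

*Proof of Theorem 1.4(b).* Put $\eta:=(\pi/2-\delta)/4$. Let $Z$ be a maximal subset of $X$ with mutual $d$-distances greater than $\eta$. Assign to each node $x_i$ a $d$-nearest point $z(i)\in Z$, and set
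$$w_i:=\frac{\lambda(z(i))}{\#\{j:z(j)=z(i)\}}.\tag{5.4}$$
Let $\nu$ have mass $w_i$ at $x_i$, and let $x\in\mathbb{B}_R$. The ball $U(x,\delta+2\eta)$ contains all nodes assigned to some $z\in Z$, so its mass is at least $\lambda(z)\gtrsim\lambda(x)$.

On the other hand, the balls $U(z,\eta/2)$, $z\in Z$, are disjoint and have volume $\gtrsim\lambda(z)$. Hence $\nu(U(x,\delta+2\eta))\lesssim\operatorname{vol}U(x,3)\lesssim\lambda(x)$. Theorem 5.2 now applies with radius $\delta+2\eta<\pi/2$. ∎

The same packing argument gives $\sum_iw_i\lesssim R^3$. If the nodes have mutual distances greater than $\eta$, the weights reduce to $w_i=S^{-1/2}(S-|x_i|)^{-5/2}$.

## 6. Sharpness

We need two families of test functions. The first shows that the whole interior of the Lie ball is occupied.

**Lemma 6.1.** *Let $0<\theta<1$ and $\|(y,\xi)\|_{\mathrm L}\le\theta R$, and set*
$$G(x):=\exp\big(\mathrm{i}\xi\cdot(x-y)-|x-y|^2/2\big).$$
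*There is $F\in W_B$ with $\|F-G\|_\infty+|\nabla(F-G)(y)|\le C\mathrm{e}^{-cB}$, where $c$ and $C$ depend only on $\theta$.*

*Proof.* Put $\zeta:=\xi-\mathrm{i}y$. Up to a unimodular factor, $G=g\,\mathrm{e}^{-|x|^2/2}$ with $g(x)=\mathrm{e}^{\mathrm{i}\zeta\cdot x-|y|^2/2}$. Let
$$\tau:=\frac{\zeta\cdot\zeta}{4},\qquad\tau_\pm:=\frac{|y|^2+|\xi|^2\pm2|y\times\xi|}{4}.$$
Then $\tau_+\tau_-=|\tau|^2$, $\tau_++\tau_-=2\operatorname{Re}\tau+|y|^2$, and $\tau_+\le\theta^2B$.

We may take the spherical harmonics real, and we write $\mathcal{Y}_{lm}$ for the polynomial $r^lY_{lm}$. We insert the generating function [Szegő, 1975, Eq. 5.1.16]
$$\sum_{j\ge0}\frac{L_j^{(\alpha)}(s)\,\tau^j}{\Gamma(j+\alpha+1)}=\mathrm{e}^\tau(s\tau)^{-\alpha/2}J_\alpha(2\sqrt{s\tau})$$
into the expansion of a plane wave in spherical harmonics. With $j=n-l-1$, this gives
$$\langle\mathrm{e}^{\mathrm{i}\zeta\cdot x},H_{nlm}\rangle_H=\frac{\sqrt2\,\pi^{3/2}\,\mathrm{i}^l\,\mathrm{e}^{-\tau}\tau^j\,\mathcal{Y}_{lm}(\zeta/2)}{\sqrt{j!\,\Gamma(n+1/2)}}$$
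for real $\zeta$, and by analytic continuation for all $\zeta$. The Legendre polynomials satisfy $P_l(u)\le(u+\sqrt{u^2-1})^l$ for $u\ge1$. The addition theorem therefore yields
$$\sum_m|\mathcal{Y}_{lm}(\zeta/2)|^2=\frac{2l+1}{4\pi}|\tau|^lP_l\Big(\frac{\tau_++\tau_-}{2|\tau|}\Big)\le\frac{2l+1}{4\pi}\,\tau_+^l,$$
where the case $\tau=0$ follows by continuity.

Let $G_n\in W_n$ be the part of the expansion of $G$ with first index $n$. For $n>B$, we obtain
$$\|G_n\|_2^2\lesssim\frac{n\,\mathrm{e}^{-\tau_+}\tau_+^{n-1}}{\Gamma(n+1/2)}\sum_{j\ge0}\frac{\mathrm{e}^{-\tau_-}\tau_-^j}{j!}\lesssim n\,\frac{\mathrm{e}^{-\tau_+}\tau_+^{n-1}}{(n-1)!}\le n\big(\theta^2\mathrm{e}^{1-\theta^2}\big)^{n-1}.$$
The right-hand side decays exponentially in $n$. By (3.4) and Theorem 1.3, so do $\|G_n\|_\infty$ and $\max_{\mathbb{B}_R}|\nabla G_n|$. Thus $F:=\sum_{n\le B}G_n$ has the stated properties. ∎

The second family consists of functions concentrated in a single unit ball of the metric, up to the boundary of $\mathbb{B}_R$.

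**Lemma 6.2.** *Let $N\in\mathbb{N}$, $B\ge B_0(N)$, and $y\in\mathbb{B}_R$. There is a real $F_y\in W_B$ with $F_y(y)=1$ and*
$$|F_y(x)|\le C_N(1+D(x,y))^{-N},\qquad x\in\mathbb{R}^3.$$

*Proof.* Write $b=b(y)=S-|y|$. We first find a real weighted function $F_0$ of paraboloid degree $k\le B-Rb/16$ with $|F_0(y)|\gtrsim\|F_0\|_\infty=1$.

If $|y|\le R/2$, we use Lemma 6.1 with $\xi=0$ and bandwidth $\lceil B/2\rceil$, take the real part, and normalize. Otherwise, let $k$ be the largest integer with $\sqrt{4k+1}\le|y|-R^{-1/3}$. Then $k\asymp B$ and
$$B-k\ge\tfrac14R\,(R-|y|+R^{-1/3})\ge Rb/8.$$
The orthonormal Hermite functions satisfy $\|\psi_n\|_\infty\lesssim n^{-1/12}$. For bounded $t\ge0$ and large $n$, they also satisfy $|\psi_n(\sqrt{2n+1}+tn^{-1/6})|\gtrsim n^{-1/12}$ [Szegő, 1975, Thms. 8.22.9 and 8.91.3]. Hence a multiple of $\psi_{2k}(|x|)$ serves as $F_0$.

Next, let $m:=\lfloor Rb/(100N)\rfloor$, which is positive for large $B$. For $t_0=\cos\theta_0$, define a polynomial $Q_{t_0}$ of degree at most $m-1$ by
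$$Q_{t_0}(\cos\theta):=\sum_\pm\left(\frac{\sin(m(\theta\pm\theta_0)/2)}{m\sin((\theta\pm\theta_0)/2)}\right)^2.$$
Then $Q_{t_0}(t_0)\ge1$, and $Q_{t_0}(\cos\theta)\lesssim(1+m|\theta-\theta_0|)^{-2}$ for $\theta,\theta_0\in[0,\pi]$. Since $|\cos\theta-\cos\theta_0|\le|\theta-\theta_0|\sin\theta_0+|\theta-\theta_0|^2/2$, it follows that
$$0\le Q_{t_0}(t)\lesssim\left(1+\frac{|t-t_0|}{m^{-1}\sqrt{1-t_0^2}+m^{-2}}\right)^{-1},\qquad|t|\le1.$$
With $t_0:=2|y|^2/R^2-1$, we set
$$q_1(x):=Q_1\Big(1-\frac{|x-y|^2}{2R^2}\Big),\qquad q_2(x):=Q_{t_0}\Big(\frac{2|x|^2}{R^2}-1\Big).$$
Both have paraboloid degree at most $m-1$. We have $1-t_0^2\le8b/R$, and $m^{-1}\lesssim\sqrt{b/R}$ because $Rb^3\ge1$. Therefore $(q_1q_2)^2\lesssim1/\omega$ on $\mathbb{B}_R$, where
$$\omega(x):=1+b^2|x-y|^2+\frac bR\big(|x|^2-|y|^2\big)^2.$$

Let $F:=F_0(q_1q_2)^{2N}$, so that $|F(y)|\gtrsim1$. The product $F\omega^N$ has paraboloid degree at most $k+4N(m-1)+2N<B$. It is bounded by a constant on $\mathbb{B}_R$, and hence on $\mathbb{R}^3$ by Lemma 2.3.

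Finally, $\omega\gtrsim(1+\mu_y)^2$. This follows from $a(y)\le2b$ if $|y|\le R/2$, and from $|x|+|y|\ge R/2$ otherwise. By Lemma 4.1(ii), $\omega\gtrsim1+D(\cdot,y)$, and $F_y:=F/F(y)$ is as required. ∎

*Proof of Theorem 1.5.* (a) By (3.2), a radius of $\mathbb{B}_R$ has $\Phi$-length $\int_0^R\sqrt{S^2-r^2}\,\mathrm{d}r\le\pi S^2/4$. Divide it into $B-1$ pieces of equal $\Phi$-length, with midpoints at $r_1,\dots,r_{B-1}$. Every point of $\mathbb{B}_R$ is within distance $\pi S^2/(8(B-1))$ of one of the spheres $|x|=r_j$. A sufficiently fine finite subset of these spheres is thus a $\delta$-net. The function $\prod_j(|x|^2-r_j^2)\in V_B$ vanishes on it.

(b) Let $\phi:=\max\{\xi\cdot e:\|(y,\xi)\|_{\mathrm L}\le1\}$. Since $S/R\to1$, we have $\Phi(Ry,e)/R\to\phi$. There are $\xi$ with $\|(y,\xi)\|_{\mathrm L}<1$ and $\xi\cdot e$ arbitrarily close to $\phi$. Let $\tilde F$ be the function given by Lemma 6.1 for $(Ry,R\xi)$. Then $\|\tilde F\|_\infty\to1$ and $|\partial_e\tilde F(Ry)|=R\,\xi\cdot e+o(1)$. This gives the lower bound in the first claim. The upper bound is Theorem 1.3, applied to real parts of unimodular multiples of $F$.

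For the second claim, choose $\xi\cdot e>\pi\phi/(2\delta)$, so that $R\xi\cdot v>\pi/2$ for large $B$. The function $F:=\operatorname{Re}\tilde F$ differs by an exponentially small amount from
$$\cos\big(R\xi\cdot(x-Ry)\big)\,\mathrm{e}^{-|x-Ry|^2/2}.$$
The cosine vanishes somewhere on every segment $[x-v,x+v]$. The Gaussian is at most $\mathrm{e}^{-2\eta^2B}$ for $|x-Ry|\ge\eta R$.

(c) Choose $N\ge7/p$. We may assume that $B\ge B_0(N)$, as the diameter of $(\mathbb{B}_R,d)$ is otherwise bounded in terms of $p$. Let $\nu$ be the measure with masses $w_i$ at $x_i$, and let $y\in\mathbb{B}_R$.

By Theorem 1.3, there is $c_0=c_0(N)\in(0,1]$ with $F_y\ge1/2$ on $U(y,c_0)$. With Lemma 4.1(iv) and (v), this gives $\|F_y\|_p^p\asymp\lambda(y)$. The upper bound in (1.2) then shows that $\nu(U(y,c_0))\lesssim\kappa\lambda(y)$ for all $y\in\mathbb{B}_R$.

Now suppose that $L:=D(y,X)\ge2$. Averaging over balls of radius $c_0$ and using Fubini's theorem, we get
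$$\frac{\lambda(y)}{\kappa}\lesssim\int|F_y|^p\,\mathrm{d}\nu\lesssim\int\frac{\mathrm{d}\nu(x)}{(1+D(x,y))^7}\lesssim\kappa\int_{D(x,y)\ge L-1}\frac{\mathrm{d}x}{(1+D(x,y))^7}\lesssim\frac{\kappa\lambda(y)}{L}.$$
Hence $d(y,X)\le6L\lesssim\kappa^2$. For $|y|=R$, (4.1) gives $d(y,x_i)\ge R^{1/3}(R-|x_i|)$, which proves the statement on the radius.

(d) Apply Lemma 6.1 with $\xi=0$ and $|y|=(1+t)R/2$. ∎

## 7. Inverse transform

The error bound for the NFSGLFT in [Wülker, 2018, Sect. 7] contains the factor $\mathrm{e}^{\rho^2/2}$ for nodes in $\mathbb{B}_\rho$. At the required radius $\rho=R$, this is $\mathrm{e}^{2B}$. For the weighted matrix $A$, it is enough to move the Gaussian in front of the cosine transform in the radial step.

We use two facts from [Wülker, 2018, Sects. 2 and 6].

1. With fast polynomial transforms, the radial and spherical subtransforms for $\mathcal{O}(B)$ radii are exact and take $\mathcal{O}(B^3\log^2B)$ steps.
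2. The non-equispaced FFT (NFFT) with Gaussian window, oversampling factor two, and cutoff parameter $q$ evaluates a trivariate trigonometric polynomial of degree $\mathcal{O}(B)$ at $M$ points in $\mathcal{O}(B^3\log B+q^3M)$ steps. Its error is at most $C\mathrm{e}^{-q\pi/2}$ times the $1$-norm of the coefficients.

In both cases, the adjoint maps have the same cost.

*Proof of Theorem 1.6.* The bound on the singular values is (1.2) with $p=2$.

Write $f=\sum_{l,m}g_{lm}(r)Y_{lm}$, and let $J:=C_0B$ with a large integer $C_0$. We evaluate each $g_{lm}$ at the $J$ Chebyshev nodes $r_j$ of $[0,R]$, multiply by $\mathrm{e}^{-r_j^2/2}$, and apply a cosine transform. The spherical subtransform is then carried out unchanged. This produces the coefficients of the radial Chebyshev interpolant $\tilde F$ of $F$, as a trigonometric polynomial of degree $\mathcal{O}(B)$ in $(\arccos(2r/R-1),\vartheta,\varphi)$.

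On the ellipse $r=\frac R2(1+\cos z)$, $|\operatorname{Im}z|\le1$, we have $|\operatorname{Im}r|\le R$. There, (2.1) gives $|F(re)|\le\mathrm{e}^{7B}\|F\|_\infty$ for every unit vector $e$. The standard estimate for Chebyshev interpolation yields
$$|\tilde F-F|\lesssim\mathrm{e}^{7B-J}\|F\|_\infty\qquad\text{on }\mathbb{B}_R.$$
Every point of the three-dimensional torus represents a point of $\mathbb{B}_R$, so $|\tilde F|\lesssim\|F\|_\infty$ on the whole torus. By Parseval's identity, the Cauchy-Schwarz inequality, and (3.4), the coefficients of $\tilde F$ have $1$-norm $\lesssim B^{9/4}\|\hat f\|_2$.

Applying the NFFT and multiplying by $\sqrt{w_i}$ defines a linear map $\tilde A$. Since $\sum_iw_i\lesssim B^{3/2}$,
$$\|\tilde A-A\|\lesssim B^3\big(\mathrm{e}^{7B-J}+\mathrm{e}^{-q\pi/2}\big).$$
As $\varepsilon\ge\mathrm{e}^{-B}$, we can choose $C_0$ and $q=\mathcal{O}(\log(B/\varepsilon))$ so that this is at most any prescribed fixed multiple of $\varepsilon$. Here $q=\mathcal{O}(B)$, so the cutoff is admissible after enlarging the NFFT grid by a constant factor.

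The matrix $\tilde A$ then has singular values bounded above and below, and $\|\tilde A^+-A^+\|\le\varepsilon/2$. Conjugate gradients for the normal equations of $\tilde A$ converge geometrically, at a rate depending only on its condition number [Golub and Van Loan, 1996, Chap. 10]. Starting from zero, they approximate $\tilde A^+g$ to within $\varepsilon\|g\|_2/2$ in $\mathcal{O}(\log(1/\varepsilon))$ iterations. Each iteration applies $\tilde A$ and its adjoint once, in $\mathcal{O}(B^3\log^2B+q^3M)$ steps. ∎

**Remark 7.1.** For $B=16$, the critical radius is $R=8$. At this bandwidth, the reconstructions in [Wülker, 2018, Sect. 8] failed on cubes of half-width $5$ and $6$, and were more successful for half-widths $8$ and $10$. This is consistent with our results, although those tests used the unscaled matrix $\Lambda$. We have not carried out new experiments or analyzed rounding errors. The constant $\kappa$ in (1.2) comes from a compactness argument and, unlike the constants in Theorems 1.3 and 1.4(a), is not explicit.
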